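# Block thresholding for density estimation: the price of adapting to the loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a bounded density on $[0,1)^d$, of unknown Hölder–Zygmund smoothness $s$ in a fixed range, under squared error integrated against an arbitrary probability measure $\mu$. Estimators are required to attain the adaptive pointwise rate at every point. For every $\mu$ we express the smallest maximum risk of such an estimator through the geometry of $\mu$, up to constant factors and an additive term of order $(n^{-1}\log\log n)^{2s/(2s+d)}$. A thresholding rule with tree-shaped blocks comes within a factor $O(\log\log n)$ of this risk for all $\mu$ at once. The rule uses upper bounds on the density and on $s$, but it does not use $\mu$. The factor $\log\log n$ is shown to be unavoidable, for measures that may depend on $n$.

*AMS subject classification:* primary 62G07; secondary 62G20, 62C20

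*Keywords:* Adaptive estimation; Block thresholding; Density estimation; Hölder space; Loss adaptation

## 1. Introduction

A density estimate is often computed before it is known where the estimate will be used. It may later be evaluated at a point, on a small region, along a curve, or at points drawn from a new population. Each of these uses corresponds to a risk

$$
E_f\int(\hat f(x)-f(x))^2\,d\mu(x), \tag{1}
$$

where $\mu$ is a probability measure. A point mass gives the usual local risk, and Lebesgue measure gives the usual global risk.

If $f$ has known Hölder smoothness $s$, the choice of $\mu$ does not affect the minimax rate. For a sample of size $n$ in dimension $d$, this rate is $n^{-\gamma}$ with $\gamma=2s/(2s+d)$. If $s$ is unknown, $\mu$ does matter. The global rate is still $n^{-\gamma}$, whereas the rate at a point becomes $(\log n/n)^\gamma$; see Lepski [13] and Brown and Low [3]. Chicken and Cai [7], building on Hall et al. [10] and Cai [4], showed for $d=1$ that thresholding blocks of $\log n$ wavelet coefficients yields a density estimator with both rates.

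Several other losses have been studied. Cai and Low [5] found the adaptive rates in Gaussian white noise when $\mu$ is uniform on a shrinking interval. Their optimal procedure depends on the interval, and their bound for a single procedure has an additional factor $\log\log n$ for some lengths. Bertin et al. [2] estimated a conditional density along one given slice without logarithmic loss. Schmidt-Hieber [15] constructed one regression estimator that is rate adaptive under all $L^p$ losses. Cai et al. [6] proved that over a Besov ball whose local and global minimax rates differ, the two rates cannot be attained together. These works treat losses of a special form. They leave open what adaptation costs under a general measure $\mu$, and how much more it costs if $\mu$ is unknown.

We address both questions for bounded densities on the unit cube. Call an estimator *locally adaptive* if it has the pointwise property considered in [7], at every point and over a fixed range of smoothness. Let $\mathcal R_n(\tilde f;\mu,s)$ be the maximum of (1) over a Hölder–Zygmund class. Let $\mathcal R_n^*(\mu,s)$ be its infimum over all locally adaptive estimators, including those designed for the particular pair $(\mu,s)$. For $s$ below the top of the range, we prove the following.

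First, for every $\mu$, the risk $\mathcal R_n^*(\mu,s)$ is given by an explicit packing problem, up to constants and an additive term $(n^{-1}\log\log n)^\gamma$. Second,

$$
\inf_{\tilde f\ \text{locally adaptive}}\ \sup_\mu\ \frac{\mathcal R_n(\tilde f;\mu,s)}{\mathcal R_n^*(\mu,s)}\asymp\log\log n. \tag{2}
$$

Thus the simultaneous optimality obtained in [7] for two kinds of measures cannot be extended to all measures, even when $d=1$. It fails by exactly an iterated logarithm.

The upper bound in (2) is attained by a thresholding rule whose blocks are subtrees of the dyadic tree. The rule itself is not new. It is a version of the dyadic CART procedure of Donoho [8], whose global risk in density estimation was studied by Klemelä [12] and Akakpo [1]. Pointwise results for other tree methods are given in [14,16]. Our contribution is the analysis under an arbitrary measure, together with the matching lower bounds.

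Section 2 introduces notation and the function classes, and Section 3 defines the estimators. The main theorems are stated in Section 4 and applied to two classes of measures in Section 5. Section 6 contains the proofs.

## 2. Dyadic cubes and function spaces

Fix integers $d,N\ge1$ and numbers $M>0$, $A\ge2$ and $0<s_0<N$. We observe independent $X_1,\dots,X_n$ with density $f$ on $U=[0,1)^d$. Distances are taken in the maximum norm, $B(x,r)=\{y\in U:|y-x|\le r\}$, and $\|\cdot\|$ is the norm of $L^2(U,dx)$. The letter $\mu$ denotes a Borel probability measure on $U$, which may depend on $n$.

A half-open dyadic cube $Q\subset U$ of level $j(Q)$ has side $\ell(Q)=2^{-j(Q)}$. The cube of level $j$ containing $x$ is $Q_j(x)$. A *subtree rooted at $Q$* is a finite set of dyadic subcubes of $Q$ that contains $Q$ and the parent of each of its other members. Its *leaves* are the children of its members that do not themselves belong to it. A *tree* is either a subtree rooted at $U$ or the empty set, whose only leaf is $U$. A *family* always means a finite collection of pairwise disjoint dyadic cubes. The smallest tree containing a family $\mathcal B$ is $T(\mathcal B)$.

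For $s\in[s_0,N]$, let $\Lambda^s(M,x)$ be the set of Borel densities $f\le A$ such that

$$
\inf_{\deg p<N}\ \sup_{y\in B(x,r)}|f(y)-p(y)|\le Mr^s,\qquad 0<r\le1,
$$

where $p$ ranges over polynomials. For noninteger $s$ this is the usual pointwise Hölder class, up to the value of $M$. For integer $s<N$ it is the slightly larger Zygmund class. Let $\Lambda^s(M,\mu)$ consist of the densities belonging to $\Lambda^s(M,x)$ for $\mu$-almost every $x$. No smoothness is imposed elsewhere. Put

$$
\mathcal R_n(\tilde f;\mu,s)=\sup_{f\in\Lambda^s(M,\mu)}E_f\int(\tilde f-f)^2\,d\mu .
$$

Write $\gamma_t=2t/(2t+d)$ and $\gamma=\gamma_s$. An estimator $\tilde f$ is *locally adaptive* if

$$
\mathcal R_n(\tilde f;\delta_x,t)\le C_0(\log n/n)^{\gamma_t}\quad\text{for all }x\in U,\ t\in[s_0,N]. \tag{3}
$$

Here $C_0$ is any fixed constant that is sufficiently large in terms of $d,N,M,A,s_0$. Our benchmark is

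$$
\mathcal R_n^*(\mu,s)=\inf\{\mathcal R_n(\tilde f;\mu,s):\tilde f\text{ satisfies (3)}\}.
$$

Let $j_s$ be the least integer with $2^{j_s}\ge n^{1/(2s+d)}$, and let $h=2^{-j_s}$. The *depth* and the *energy* of a cube are

$$
k(Q)=j_s-j(Q),\qquad e(Q)=(\ell(Q)/h)^{2s+d}.
$$

Up to constants, $e(Q)$ is the Kullback–Leibler information in the sample about a bump of height $\ell(Q)^s$ on $Q$. For a family we write $e(\mathcal B)=\sum_{Q\in\mathcal B}e(Q)$. Finally, set $w=\lceil\log_2\log n\rceil$.

## 3. The estimators

### 3.1. Projection kernels

Let $\Pi_Q$ be the orthogonal projection onto the functions that are polynomials of degree less than $N$ on $Q$ and vanish outside $Q$. Denote its rank by $\nu$ and its kernel by $\Pi_Q(x,y)$. Write $\Pi_{\mathcal B}=\sum_{Q\in\mathcal B}\Pi_Q$, and let $\Pi_j$ be the sum over all cubes of level $j$. The operators

$$
D_Q=\sum_{Q'\text{ child of }Q}\Pi_{Q'}-\Pi_Q
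$$

are mutually orthogonal projections. They play the role of the innovation kernels in [7,10]. For a set $S$ of cubes, put $D_S=\sum_{Q\in S}D_Q$.

A hat indicates that an operator is applied to the empirical measure. For example, $\hat\Pi_Q(x)=n^{-1}\sum_i\Pi_Q(x,X_i)$.

### 3.2. The block thresholded estimator

Let $J$ be the largest integer with $2^{Jd}\le n/(\log n)^2$, and let $\lambda=200\cdot2^d\nu A$. Among the trees whose members have level less than $J$, let $\hat T$ maximize

$$
\sum_{Q\in T}\big(n\|\hat D_Q\|^2-\lambda\big), \tag{4}
$$

with ties broken in a fixed way. Define

$$
\hat f=\hat\Pi_U+\sum_{Q\in\hat T}\hat D_Q. \tag{5}
$$

If $\hat\jmath(x)$ is the level of the leaf of $\hat T$ containing $x$, then $\hat f(x)=\hat\Pi_{\hat\jmath(x)}(x)$. The tree $\hat T$ is found by the usual pruning pass from fine to coarse levels [8].

**Remark.** A row of $l$ adjacent cubes at a level of order $\log n$ spans a tree with about $l+\log n$ members. The penalty in (4) therefore gives the universal threshold when $l=1$. It gives a constant threshold per coefficient as soon as $l$ reaches $\log n$, the block length of [7]. It also assigns a threshold to blocks of any other shape.

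### 3.3. An estimator for a known loss

The second estimator uses $\mu$ and $s$, and is needed only to bound $\mathcal R_n^*(\mu,s)$. It refines $\hat f$ at $x$ when roughness can be detected near $x$ at every scale. The search for roughness is confined to cubes of comparatively large $\mu$-mass.

Put $j_0=j_s-w$ and $H=4^{(N+1)w}$. Let $j_1$ be the least level whose cubes have energy at most $w$. For a cube $R$ with $j(R)\le j_0$, let $R^*$ be the union of $R$ and the cubes of the same level that touch it. List the cubes in $R^*$ of levels $j_0+1,\dots,j_s$ in order of decreasing $\mu$-mass. A family of $b\ge1$ cubes is *heavy for $R$* if all its members are among the first $bH$ entries of the list. The cube $R$ is *active* if some heavy family $\mathcal B$ satisfies

$$
n\|\hat\Pi_{\mathcal B}-\Pi_{\mathcal B}\hat\Pi_{j_0}\|^2\ge\lambda_1\big(k(R)+w\,\#\mathcal B\big). \tag{6}
$$

Let $\tau=\lambda_22^{-j_1s}$. The large constants $\lambda_1,\lambda_2$ are chosen in Section 6.3. Set $\hat f_\mu(x)=\hat\Pi_{j_1}(x)$ if the following three conditions hold, and $\hat f_\mu(x)=\hat f(x)$ otherwise:

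- (a) $\hat\jmath(x)<j_1$;
- (b) $|\hat\Pi_{j_1}(x)-\hat f(x)|\ge\tau$;
- (c) either $\hat\jmath(x)\ge j_0$, or every $R\ni x$ with $j(R)\le j_0$ is active.

## 4. Adaptivity to smoothness and to the loss

The *value* of a family $\mathcal Q$ is

$$
V(\mathcal Q)=\sum_{Q\in\mathcal Q}e(Q)^\gamma\mu(Q).
$$

Since $\ell(Q)^{2s}=h^{2s}e(Q)^\gamma$, an estimator that overlooks a bump of height $\ell(Q)^s$ on each $Q\in\mathcal Q$ incurs a loss of order $n^{-\gamma}V(\mathcal Q)$. The results depend on two conditions describing which families can be overlooked. Let $K\ge1$.

A family $\mathcal Q$ is *$K$-admissible* if $e(\mathcal B)\le K\,\#T(\mathcal B)$ for every $\mathcal B\subset\mathcal Q$.

A family $\mathcal Q$ is *$K$-isolated* if each $Q\in\mathcal Q$ has an *exponent* $k\in[0,j_s]$ such that

$$
e\big(\{Q'\in\mathcal Q:\operatorname{dist}(Q,Q')\le2^kh\}\big)\le Kk. \tag{7}
$$

Define

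$$
\Omega_n(\mu,s)=\sup_{\mathcal Q\ 1\text{-admissible}}V(\mathcal Q),\qquad
\omega_n(\mu,s)=\sup_{\mathcal Q\ 1\text{-isolated}}V(\mathcal Q).
$$

The cubes of side $h$ form a 1-admissible family, and no member of a 1-admissible family has energy above $j_s+1$. Hence $1\le\Omega_n(\mu,s)\le(j_s+1)^\gamma$.

**Theorem 1.** *Let $\hat f$ be the estimator (5). There are $C$ and $n_0$, depending only on $d,N,M,A,s_0$, such that for all $n\ge n_0$, $s\in[s_0,N]$ and $\mu$,*

$$
\mathcal R_n(\hat f;\mu,s)\le Cn^{-\gamma}\,\Omega_n(\mu,s).
$$

*In particular, $\hat f$ is locally adaptive.*

When $\mu$ is known, isolated families take the place of admissible ones. In the remaining theorems the positive constants $c,C,n_0$ may also depend on $s$ and $C_0$. They do not depend on $\mu$ unless this is stated.

**Theorem 2.** *Let $s_0\le s<N$. For all $n\ge n_0$ and all $\mu$,*

$$
c\max\big\{1,\ \omega_n(\mu,s)-C(\log\log n)^\gamma\big\}
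\le n^\gamma\mathcal R_n^*(\mu,s)
\le C\big\{\omega_n(\mu,s)+(\log\log n)^\gamma\big\}.
$$

Thus $\mathcal R_n^*(\mu,s)\asymp n^{-\gamma}\omega_n(\mu,s)$ whenever $\omega_n(\mu,s)$ exceeds a large multiple of $(\log\log n)^\gamma$. Otherwise the theorem determines $\mathcal R_n^*$ only to within a factor of that order. This gap does not affect the main result.

**Theorem 3.** *Let $s_0\le s<N$ and $n\ge n_0$.*

*(i) For every $\mu$,*

$$
\mathcal R_n(\hat f;\mu,s)\le C(\log\log n)\,\mathcal R_n^*(\mu,s).
$$

*(ii) For every locally adaptive estimator $\tilde f$ there is an absolutely continuous $\mu$, depending on $n$, $s$ and $\tilde f$, such that*

$$
\mathcal R_n(\tilde f;\mu,s)\ge c(\log\log n)\,\mathcal R_n^*(\mu,s).
$$

**Remark.** The lower bounds use less than (3). It suffices that, for some fixed $\varepsilon\in(0,N-s]$,

$$
\mathcal R_n(\tilde f;\delta_x,t)\le(\log n)^2n^{-\gamma_t}\quad\text{for all }x\in U,\ t\in[s,s+\varepsilon]. \tag{8}
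$$

An estimator violating (8) exceeds the benchmark by a factor of at least $C_0^{-1}\log n$ at some pair $(\delta_x,t)$. Consequently no estimator, locally adaptive or not, is within a factor $o(\log\log n)$ of the benchmark uniformly in $\mu$ and $t\in[s,s+\varepsilon]$.

**Remark.** The densities at which the lower bounds are attained belong to $\Lambda^s(M,x)$ for every $x$. The theorems therefore remain true if (3) is retained and the risk under $\mu$ is maximized over the global class $\bigcap_x\Lambda^s(M,x)$.

## 5. Examples

Let $\mathrm{KL}(\mu)=\int\log(d\mu/dx)\,d\mu$, with the value $\infty$ if $\mu$ has no density. Call $\mu$ *regular*, with dimension $\alpha\in(0,d]$, size $\rho\in(0,1]$ and constant $\kappa\ge1$, if

$$
\kappa^{-1}(r/\rho)^\alpha\le\mu(B(x,r))\le\kappa(r/\rho)^\alpha,\qquad x\in\operatorname{supp}\mu,\quad 0<r\le\rho .
$$

Examples are the natural measures on a cube, a segment, a sphere and the middle-thirds Cantor set.

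**Theorem 4.** *Let $s_0\le s<N$ and $n\ge n_0$.*

*(i) For every $\mu$ we have $\mathcal R_n(\hat f;\mu,s)\le C\{(1+\mathrm{KL}(\mu))/n\}^\gamma$. If $C\log\log n\le K\le\log n$, then some $\mu$ with $\mathrm{KL}(\mu)\le K$ has $\mathcal R_n^*(\mu,s)\ge c(K/n)^\gamma$.*

*(ii) If $\mu$ is regular, then*

$$
\mathcal R_n(\hat f;\mu,s)\asymp\mathcal R_n^*(\mu,s)\asymp n^{-\gamma}+\min\left\{\Big(\frac{\log n}{n}\Big)^{\gamma},\ \Big(\frac{\log n}{n\rho^\alpha}\Big)^{2s/(2s+d-\alpha)}\right\}. \tag{9}
$$

*Here the constants and $n_0$ depend on $\mu$ only through $\alpha$ and $\kappa$.*

In part (i), the entropy of $\mu$ replaces the factor $\log n$ of the pointwise rate. For $d=\alpha=1$, formula (9) gives the rates found in white noise by Cai and Low [5]. Part (ii) also shows that the obstruction in Theorem 3 does not appear for intervals, or for regular measures with fixed $\alpha$ and $\kappa$.

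## 6. Proofs of theorems

Throughout, $n$ is large. In particular $j_s<J$, $j_s\asymp\log n$, $c\le nh^{2s+d}\le1$ and $h^{2s}\asymp n^{-\gamma}$. In the upper bounds of Theorems 1 and 2, all constants depend only on $d,N,M,A,s_0$.

### 6.1. Preliminaries

By scaling, $|\Pi_Q(x,y)|\le C\ell(Q)^{-d}$ and

$$
\|\Pi_Qg\|_\infty\le C\ell(Q)^{-d/2}\|\Pi_Qg\|,\qquad \|D_Qg\|_\infty\le C\ell(Q)^{-d/2}\|D_Qg\|. \tag{10}
$$

Since $\Pi_Q$ reproduces polynomials of degree less than $N$,

$$
|f(x)-\Pi_jf(x)|\le C2^{-js}\quad\text{if }f\in\Lambda^s(M,x). \tag{11}
$$

Let $\xi$ be the empirical measure minus the law of $X_1$, and put $\eta_j(x)=\Pi_j\xi(x)$. This is an average of $n$ independent centered variables whose absolute values and variances are at most $C2^{jd}$. For $j\le J$ and $0<y\le1$, direct expansion and Bernstein's inequality give

$$
E\eta_j(x)^4\le C(2^{jd}/n)^2,\qquad P(|\eta_j(x)|\ge y)\le2\exp(-cn2^{-jd}y^2). \tag{12}
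$$

Let $\mathcal E$ be the event that $\|\Pi_Q\xi\|_\infty\le1$ for all $Q$ of level at most $J$. Applying Bernstein's inequality to the $\nu$ coefficients of each $\Pi_Q\xi$ gives

$$
P(\mathcal E^c)\le Cn\exp(-c\log^2n)\le n^{-4}.
$$

**Lemma 1.** *If $\mathcal B$ is a family of $b$ cubes of level at most $J$, then for $y>0$,*

$$
P\big(n\|\Pi_{\mathcal B}\xi\|^2\ge y,\ \mathcal E\big)\le5^{\nu b}\exp\{-y/(11A)\}.
$$

**Proof.** Put $r=(y/n)^{1/2}$. Let $G$ be the set of $g$ in the range of $\Pi_{\mathcal B}$ with $\|g\|_\infty\le1$ and $\|g\|\le r$. On the event in question, $g=r\Pi_{\mathcal B}\xi/\|\Pi_{\mathcal B}\xi\|$ belongs to $G$ and satisfies $\int g\,d\xi\ge r^2$.

The set $G$ is a symmetric convex body of dimension $\nu b$. By the volume argument it has a subset $G_0$ with at most $5^{\nu b}$ elements such that $G\subset G_0+\frac12G$. Hence some $g\in G_0$ has $\int g\,d\xi\ge r^2/2$. For fixed $g$, Bernstein's inequality bounds the probability of this by $\exp\{-nr^2/(8A+8/3)\}$. ∎

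**Lemma 2.** *A $K$-admissible family has value at most $4^NK\,\Omega_n(\mu,s)$. A $K$-isolated family has value at most $4^NK\,\omega_n(\mu,s)$.*

**Proof.** Let $m\ge0$ be the least integer with $4^{sm}\ge K$. Replace each cube by its subcubes $m$ levels below. This multiplies the value by $4^{-sm}$, and the pieces of $Q$ have total energy $4^{-sm}e(Q)$. The tree spanned by a set of pieces contains the tree spanned by the cubes they came from. Distances between pieces are at least the distances between those cubes. The new family is therefore 1-admissible in the first case and 1-isolated in the second. ∎

### 6.2. Proof of Theorem 1

Write

$$
\hat f(x)-f(x)=\eta_{\hat\jmath(x)}(x)-u(x),\qquad u=f-\Pi_Uf-D_{\hat T}f. \tag{13}
$$

There are at most $2^{2^dm}$ subtrees with $m$ members and a given root, and each has at most $2^dm$ leaves. If $\mathcal B$ is the set of leaves of a subtree $S$, then $\|D_S\xi\|\le\|\Pi_{\mathcal B}\xi\|$. Consider subtrees with a given root and all levels below $J$. By Lemma 1,

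$$
P\big(n\|D_S\xi\|^2\ge zm\text{ for some }S\text{ with }\#S=m,\ \mathcal E\big)\le\exp\Big\{m\Big(3\cdot2^d\nu-\frac z{11A}\Big)\Big\}. \tag{14}
$$

Define

$$
Z=1+\lambda+\max_T\frac{n\|D_T\xi\|^2}{\#T},
$$

where $T$ ranges over nonempty trees with levels below $J$. We always have $Z\le Cn^2$, so (14) and the bound on $P(\mathcal E^c)$ give $EZ\le C$.

Comparing $\hat T$ with $T\cup\hat T$ in (4) shows that $n\|\hat D_{T\setminus\hat T}\|^2\le\lambda\#T$. Therefore, for every such tree $T$,

$$
n\|D_{T\setminus\hat T}f\|^2\le2Z\,\#T. \tag{15}
$$

#### 6.2.1. Bound on the stochastic term

Let $f\in\Lambda^s(M,x)$. We claim that

$$
P(\hat\jmath(x)\ge j_s+k)\le C2^{-4dk},\qquad k\ge0. \tag{16}
$$

We may assume $\max(1,4M^2/\lambda)\le k\le J$. On the event in (16), the members of $\hat T$ inside $Q_{j_s}(x)$ form a subtree $S$ with $m\ge k$ members. Removing $S$ cannot increase (4), so $n\|\hat D_S\|^2\ge\lambda m$. Since $D_S$ annihilates polynomials of degree less than $N$,

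$$
n\|D_Sf\|^2\le nM^2h^{2s+d}\le M^2\le\lambda m/4 .
$$

It follows that $n\|D_S\xi\|^2\ge\lambda m/4$. For $z=\lambda/4$, the right side of (14) is at most $2^{-4dm}$. Summing over $m\ge k$ and adding $P(\mathcal E^c)\le2^{-4dk}$ proves (16).

By (12), (16) and the Cauchy–Schwarz inequality,

$$
E\eta_{\hat\jmath(x)}(x)^2\le C\sum_{j\le j_s}\frac{2^{jd}}n+C\sum_{k\ge1}\frac{2^{(j_s+k)d}}n2^{-2dk}\le Ch^{2s}. \tag{17}
$$

#### 6.2.2. Bound on $u$

As in the optimal recovery argument of Donoho et al. [9], the remaining step is deterministic. Consider the cubes that either have level $j_s$, or have a smaller level and satisfy

$$
\|\Pi_Qu\|^2\ge\ell(Q)^{2s+d}.
$$

The maximal ones form a partition $\mathcal Q(u)$ of $U$. We first show that

$$
|u(x)|\le C\ell(Q)^s\quad\text{if }x\in Q\in\mathcal Q(u)\text{ and }f\in\Lambda^s(M,x). \tag{18}
$$

If $\hat\jmath(x)\ge j(Q)$, this follows from (11). Otherwise the parent $Q'$ of $Q$ lies in a leaf of $\hat T$. Then $f-u$ is a polynomial on $Q'$, and

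$$
u(x)=\Pi_{Q'}u(x)+f(x)-\Pi_{Q'}f(x).
$$

Now (18) follows from the maximality of $Q$, (10) and (11).

Next let $\mathcal B\subset\mathcal Q(u)$ and $T=T(\mathcal B)$. The range of $\Pi_{\mathcal B}$ is contained in that of $\Pi_U+D_T$, and $(\Pi_U+D_T)u=D_{T\setminus\hat T}f$. By (15),

$$
e(\mathcal B)\le\#\mathcal B+Cn\|\Pi_{\mathcal B}u\|^2\le CZ\,\#T .
$$

Thus $\mathcal Q(u)$ is $CZ$-admissible. For $f\in\Lambda^s(M,\mu)$, (18) and Lemma 2 give

$$
\int u^2\,d\mu\le Ch^{2s}V(\mathcal Q(u))\le CZh^{2s}\Omega_n(\mu,s).
$$

Taking expectations and using (13), (17) and $\Omega_n\ge1$ proves the theorem. ∎

### 6.3. Proof of Theorem 2

#### 6.3.1. The lower bound

For each $Q\ne U$ choose a smooth function $\psi_Q$ on $U$ with the following properties. It equals 1 within distance $\ell(Q)/8$ of $Q$, vanishes at distance greater than $\ell(Q)$ from $Q$, and has integral zero over $U$. Its derivatives of order $i\le N$ are bounded by $C\ell(Q)^{-i}$. To obtain such a function, take a cutoff supported within distance $\ell(Q)/4$ of $Q$ and subtract a bump supported in the middle third of a sibling of $Q$.

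**Lemma 3.** *Let $\mathcal Q$ be a family with $1\le e(Q)\le(\log n)^2$ for all its members, let $\sigma_Q=\pm1$, and put*

$$
f=1+a\sum_{Q\in\mathcal Q}\sigma_Q\ell(Q)^s\psi_Q. \tag{19}
$$

*If $a>0$ is sufficiently small, then $|f-1|\le h^s\log n\le1/2$, and $f\in\Lambda^s(M,x)$ for every $x$. Moreover, $n\|f-1\|^2\le Ca^2e(\mathcal Q)$.*

**Proof.** At each point, a bounded number of the $\psi_Q$ of each level are nonzero. Summing a geometric series gives

$$
|f(y)-1|\le Ca\max\{\ell(Q)^s:\psi_Q(y)\ne0\}.
$$

This proves the uniform bound. Squaring and integrating proves the last assertion.

Given $x$ and $r$, approximate the terms with $\ell(Q)\le r$ by zero, and the others by their Taylor polynomials of degree $N-1$ at $x$. Since $s<N$, the error on $B(x,r)$ is at most

$$
Ca\sum_{2^{-j}\le r}2^{-js}+Car^N\sum_{2^{-j}>r}2^{j(N-s)}\le Car^s.\qquad∎
$$

The next lemma uses the superefficiency argument of [3,13]. The competing smoothness is chosen according to the size of a region on which the density is constant. Recall that (3) implies (8) for large $n$.

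**Lemma 4.** *There are $\beta>0$ and $K_0\ge3$ such that the following holds for each fixed $a>0$, all large $n$, and every $\tilde f$ satisfying (8). Let $K_0w\le k\le j_s$. Let $f_0$ be a density with $|f_0-1|\le h^s\log n$ and $f_0=1$ on $B(x,2^{k-1}h)$. If a law $\mathbf P$ of the sample satisfies*

$$
E_{f_0}(d\mathbf P/dP_{f_0})^2\le2^{1+\beta k},
$$

*then $\mathbf P(|\tilde f(x)-1|\ge ah^s/2)\le1/2$.*

**Proof.** We may assume $\varepsilon\le s/2$. Put $t=s+\varepsilon k/j_s$ and $r=2^{k-1}h$. If $K_0$ is large, then

$$
Mr^t\ge Mr^sh^{\varepsilon k/j_s}\ge M2^{-s}h^s2^{ks/2}\ge h^s\log n.
$$

Hence $f_0\in\Lambda^t(M,x)$, with approximating polynomial 1.

We have $\gamma_t-\gamma\ge ck/j_s$ and $n\ge2^{j_s}$. Thus $n^{-\gamma_t}\le n^{-\gamma}2^{-3\beta k}$ for some constant $\beta>0$. Taking $K_0\ge2/\beta$, we obtain from (8)

$$
E_{f_0}(\tilde f(x)-1)^2\le Ch^{2s}2^{-2\beta k}.
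$$

By the Markov and Cauchy–Schwarz inequalities, the probability in the lemma is at most $Ca^{-1}2^{-\beta k/2}$, which tends to zero. ∎

**Lemma 5.** *(i) Every estimator satisfies $\mathcal R_n(\tilde f;\mu,s)\ge ch^{2s}$.*

*(ii) Fix $K\ge1$. Let $\mathcal Q$ be a $K$-isolated family whose members have energy at least 1 and exponents at least $K_0w$. If $\tilde f$ satisfies (8) and $n$ is large, then $\mathcal R_n(\tilde f;\mu,s)\ge c_Kh^{2s}V(\mathcal Q)$.*

**Proof.** In both parts use (19) with independent uniform signs.

For (i), take all cubes of side $h$. Reversing the sign of the cube containing $x$ changes $f(x)$ by $2ah^s$. The $\chi^2$ divergence between the two laws of the sample is at most $\exp(Ca^2)-1\le1$ for small $a$. By the two-point inequality, the average risk at $x$ is at least $ch^{2s}$. Integrate with respect to $\mu$.

For (ii), note that all energies are at most $Kj_s\le(\log n)^2$. Fix the signs and a point $x\in Q\in\mathcal Q$, and let $k$ be the exponent of $Q$. Form $f_0$ by deleting from (19) the cubes counted in (7). Every cube has side at most $h(\log n)^2\le2^{k-1}h$, so $f_0=1$ on $B(x,2^{k-1}h)$. By Lemma 3, if $a$ is small in terms of $K$,

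$$
E_{f_0}\Big(\frac{dP_f}{dP_{f_0}}\Big)^2=\Big(1+\int\frac{(f-f_0)^2}{f_0}\Big)^n\le\exp(Ca^2Kk)\le2^{\beta k}.
$$

Lemma 4 shows that $|\tilde f(x)-1|<a\ell(Q)^s/2$ with $P_f$-probability at least $1/2$. Since $\psi_Q(x)=1$, at least half of the sign vectors give $|f(x)-1|\ge a\ell(Q)^s$. The average risk at $x$ is therefore at least $a^2\ell(Q)^{2s}/16$. Integrating proves (ii). ∎

Subfamilies of a $K$-isolated family are $K$-isolated. Also, by (7), a member with energy at least $KK_0w$ has exponent at least $K_0w$. Given a 1-isolated family, discard the cubes with energy less than $K_0w$. This reduces the value by at most $(K_0w)^\gamma$, and Lemma 5(ii) applies to the rest. Together with Lemma 5(i), this proves the lower bound.

#### 6.3.2. Local adaptivity of $\hat f_\mu$

Put $v=f-\Pi_{j_0}f$. The function in (6) equals $\Pi_{\mathcal B}v+\zeta_{\mathcal B}$, where

$$
\|\zeta_{\mathcal B}\|\le\|\Pi_{\mathcal B}\xi\|+\|\Pi_{\mathcal B_0}\xi\|
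$$

and $\mathcal B_0$ is the set of level $j_0$ ancestors of $\mathcal B$. Let $\mathcal F_R$ be the event that some heavy family for $R$ has

$$
n\|\zeta_{\mathcal B}\|^2\ge\lambda_1(k(R)+w\#\mathcal B)/4.
$$

There are at most $\binom{bH}{b}\le(3H)^b$ heavy families with $b$ members. If $\lambda_1$ is large, Lemma 1 gives

$$
P(\mathcal F_R)\le n^{-4}+2\sum_{b\ge1}(3H5^\nu)^b\exp\Big\{-\frac{\lambda_1(k(R)+wb)}{176A}\Big\}\le\frac2H\,2^{-2dk(R)}. \tag{20}
$$

We also need a pointwise consequence of (15). Apply (15) to the trees $\{Q_0(x),\dots,Q_l(x)\}$, use (10), and sum over $i\le l<j$. This gives

$$
|\Pi_jf(x)-\Pi_if(x)|^2\le CZ\,2^{jd}\,\frac{\log n}n,\qquad\hat\jmath(x)\le i\le j\le J. \tag{21}
$$

Now let $f\in\Lambda^t(M,x)$ with $t\in[s_0,N]$. By Theorem 1, only the event that (a)–(c) hold needs attention.

Suppose first that $t\le s$. Choose $j$ with $2^j\asymp(n/\log n)^{1/(2t+d)}$. If $j_1\ge j$, use (11). If $j_1<j$, use (11) at level $j$ and (21) with $i=j_1$, as permitted by (a). In either case,

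$$
|f(x)-\Pi_{j_1}f(x)|^2\le CZ(\log n/n)^{\gamma_t}.
$$

Since $E\eta_{j_1}(x)^2\le Cn^{-\gamma}\le Cn^{-\gamma_t}$, the bound (3) follows.

Suppose next that $t>s$. Put $k=j_s-j_t\ge0$ and $\eta=\eta_{j_1}(x)$. For large $\lambda_2$, the bias of $\hat\Pi_{j_1}(x)$ is at most $\tau/4$. If $|\eta|<\tau/4$ and (b) holds, then $\hat\Pi_{j_1}(x)$ is closer to $f(x)$ than $\hat f(x)$ is. Hence

$$
(\hat f_\mu(x)-f(x))^2\le(\hat f(x)-f(x))^2+4\eta^2I(G),
$$

where $G$ is the event that $|\eta|\ge\tau/4$ and (c) holds. By (12), $(E\eta^4)^{1/2}\le C2^{dk}n^{-\gamma_t}$. It is thus enough to prove $P(G)\le C2^{-2dk}$.

If $k\le2w$, then (12) gives $P(G)\le2\exp(-c\lambda_2^2w)$, which suffices for large $\lambda_2$.

If $k>2w$, then (16) with $t$ in place of $s$ gives

$$
P(\hat\jmath(x)\ge j_0)\le C2^{-4d(k-w)}\le C2^{-2dk}.
$$

The cube $R=Q_{j_t}(x)$ has depth $k$, and $R^*\subset B(x,2\ell(R))$ is a union of cubes of level $j_0$. Since $f\in\Lambda^t(M,x)$, we have $n\int_{R^*}v^2\le C\le\lambda_1w/4$. So $R$ can be active only on $\mathcal F_R$, and (20) gives the required bound. Thus $\hat f_\mu$ satisfies (3).

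#### 6.3.3. Bound on the risk of $\hat f_\mu$

Let $f\in\Lambda^s(M,\mu)$. For $\mu$-almost every $x$, the mean squared error of $\hat\Pi_{j_1}(x)$ is at most $Cw^\gamma h^{2s}$, and so is $\tau^2$. This covers the case in which (a)–(c) hold and the case in which (b) fails. If (a) fails, the same bound follows from (11), (13) and (17).

If (c) fails, then $\hat\jmath(x)<j_0$. Since $2^w\ge\log n$, (21) gives $|u(x)-v(x)|^2\le CZh^{2s}$. It remains to bound $\int v(x)^2\pi(x)\,d\mu(x)$, where $\pi(x)$ is the probability that some $R\ni x$ with $j(R)\le j_0$ is inactive.

Construct $\mathcal Q(v)$ as in Section 6.2.2. The proof of (18) applies to $v$, with the cubes of level $j_0$ as leaves. As $\Pi_Qv=0$ for $j(Q)\le j_0$, all members of $\mathcal Q(v)$ have level greater than $j_0$. Hence $\pi$ has a constant value $\pi(Q)$ on each of them, and

$$
e(Q)^\gamma\le4^{Nw}=H4^{-w}. \tag{22}
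$$

Let $K\ge2$ be a large constant, and let $\mathcal Q$ consist of the members of $\mathcal Q(v)$ with $e(Q)\ge Kw$. The other members contribute at most $Cw^\gamma h^{2s}$. It therefore suffices to prove

$$
\sum_{Q\in\mathcal Q}e(Q)^\gamma\mu(Q)\pi(Q)\le C\{1+\omega_n(\mu,s)\}. \tag{23}
$$

For each $R$ with $j(R)\le j_0$, let $r_1<r_2<\cdots$ be the ranks of the members of $\mathcal Q$ in the list for $R^*$. Let $b$ be the largest index with $r_b\le bH$, or zero if there is none. Let $\mathcal B_R$ consist of the first $b$ of these members. If nonempty, it is heavy for $R$. We split $\mathcal Q$ into three parts.

The first part consists of the cubes that, for some $R$, lie in $R^*$ but not in $\mathcal B_R$. For $i>b$ we have $r_i>iH$. The mass of entry $r_i$ is then at most the average mass of entries $(i-1)H+1,\dots,iH$. The whole list has mass $w\mu(R^*)$, so the first part has total mass at most

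$$
\sum_R\frac{w\mu(R^*)}H\le\frac{3^dw(j_0+1)}H\le\frac{C4^w}H.
$$

By (22), it contributes at most $C$ to (23).

The second part consists of the remaining cubes $Q$ such that $e(\mathcal B_R)\ge Kk(R)$ for every $R\supset Q$ with $j(R)\le j_0$. For such $R$ and large $K$,

$$
n\|\Pi_{\mathcal B_R}v\|^2\ge c\,e(\mathcal B_R)\ge\tfrac12cK\big(k(R)+w\#\mathcal B_R\big)\ge4\lambda_1\big(k(R)+w\#\mathcal B_R\big).
$$

So $R$ is active outside $\mathcal F_R$. By (20), $\pi(Q)\le2(j_0+1)/H$. By (22), this part also contributes at most $C$.

Each cube $Q$ of the third part has an ancestor $R$ with $j(R)\le j_0$ and $e(\mathcal B_R)<Kk(R)$. The cubes of the third part within distance $\ell(R)/2$ of $Q$ lie in $R^*$, and hence belong to $\mathcal B_R$. The third part is thus $2K$-isolated, with exponent $k(R)-1$ at $Q$. Lemma 2 now gives (23). ∎

### 6.4. Proof of Theorem 3

#### 6.4.1. Proof of part (i)

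The following decomposition connects admissible and isolated families.

**Lemma 6.** *A 1-admissible family whose members all have energy at least 16 is a union of at most $1+\log_2j_s$ families, each of which is $8\cdot5^d$-isolated.*

**Proof.** Call a dyadic cube a *room* if its depth is one of $1,2,4,\dots$. A room $R$ is *eligible* for a member $Q$ of the family if $R\supset Q$ and $4k(R)\ge e(Q)$. Note that $k(Q)\le\log_2e(Q)\le e(Q)/4$.

Process the rooms in order of increasing depth. Assign to $R$, one at a time, unassigned members for which $R$ is eligible. Stop when none is left or when the assigned energy reaches $4k(R)$. If it reaches $4k(R)$, call $R$ *full*. The energy assigned to $R$ never exceeds $8k(R)$.

We claim that every member is assigned. Suppose that $Q_0$ is not. Let $\mathcal S$ be the set of rooms $R$ such that $R$ and all rooms containing it are full. Let $\mathcal B$ consist of $Q_0$ and the cubes assigned to rooms in $\mathcal S$. Then

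$$
\sum_{R\in\mathcal S}k(R)\le e(\mathcal B)/4 .
$$

Every room eligible for a member $Q$ of $\mathcal B$ is full. For $Q=Q_0$, this holds because $Q_0$ was never assigned. If $Q$ was assigned to $R\in\mathcal S$, then the smaller eligible rooms are full because they passed over $Q$, and the others are full because they contain $R$. A room containing an eligible room is itself eligible. Hence all rooms eligible for $Q$ belong to $\mathcal S$.

We now count $T(\mathcal B)$. For $Q\in\mathcal B$, let $m_Q<e(Q)/2$ be the least power of two that is at least $e(Q)/4$. At most $m_Q$ cubes containing $Q$ have depth less than $m_Q$. Any other cube containing $Q$ has depth in $[k,2k)$ for some power of two $k\ge m_Q$. It contains a room $R$ of depth $k$ that is eligible for $Q$. At most $k$ cubes with depth in $[k,2k)$ contain $R$. Therefore

$$
\#T(\mathcal B)\le\sum_{Q\in\mathcal B}m_Q+\sum_{R\in\mathcal S}k(R)\le\tfrac34e(\mathcal B),
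$$

which contradicts admissibility.

Finally, group the cubes by the depth $k$ of the room to which they are assigned. Within a group, the cubes at distance at most $2^kh$ from a given one lie in at most $5^d$ rooms. Their energy is at most $8\cdot5^dk$. ∎

Put $K=8\cdot5^d$. In a 1-admissible family, the cubes with energy less than $KK_0w$ have value at most $Cw^\gamma$. By Lemma 6, the others split into at most $Cw$ families, each $K$-isolated with exponents at least $K_0w$. By Lemma 5(ii), each of these has value at most $Cn^\gamma\mathcal R_n^*(\mu,s)$. Using also Lemma 5(i),

$$
\Omega_n(\mu,s)\le Cw^\gamma+Cwn^\gamma\mathcal R_n^*(\mu,s)\le Cwn^\gamma\mathcal R_n^*(\mu,s).
$$

Part (i) follows from Theorem 1.

#### 6.4.2. Construction of the measures for part (ii)

The measures are supported on a random Cantor-type set with about $\log\log n$ generations. Put

$$
k_0=\lceil j_s^{1/2}\rceil,\qquad k_i=2^ik_0,\qquad\rho_i=2^{k_i}h,\qquad m=j_s,\qquad q=2^{-\gamma}.
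$$

Let $L$ be the largest integer with $k_L\le j_s/2$. Then $L\asymp\log\log n$.

Consider words $z=(z_L,\dots,z_1)\in\{0,\dots,m\}^L$. Let $p$ be the law under which the letters are independent, equal to 0 with probability $q$, and equal to each other value with probability $(1-q)/m$. A *prefix of order $i$* is a string $y=(z_L,\dots,z_i)$, and $p(y)$ is the probability that a word extends $y$. The number of words $W=(m+1)^L$ satisfies

$$
\log W=O(w^2)=o(k_0). \tag{24}
$$

For each prefix $y$ of order $i$ with $z_i\ne0$, choose $\theta_y$ uniformly from $\{0,\rho_0,2\rho_0,\dots,\rho_i-\rho_0\}$, independently over $y$. Put $\Delta_y=4z_i\rho_i+\theta_y$. If $z_i=0$, put $\Delta_y=0$. Let $x_z$ be the sum of $\Delta_y$ over the $L$ prefixes of $z$.

For large $n$, the prefixes of order less than $i$ contribute at most $10m\rho_{i-1}\le\rho_i/2$ to $x_z$. Different letters in position $i$ give shifts differing by at least $3\rho_i$. Consequently,

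$$
|x_z-x_{z'}|\ \begin{cases}\le\rho_i/2&\text{if $z,z'$ have the same prefix of order $i$},\\ \ge2\rho_i&\text{otherwise.}\end{cases} \tag{25}
$$

All $x_z$ are multiples of $\rho_0$ in $[0,1/2]$. Let $C_z$ be the dyadic cube of side $h$ with lowest corner $(x_z,0,\dots,0)$. Let $\mu_\theta$ spread mass $p(z)$ uniformly over $C_z$, for each $z$.

#### 6.4.3. Bound on $\mathcal R_n^*(\mu_\theta,s)$

We show that $\omega_n(\mu_\theta,s)\le Ck_0^\gamma$ for every $\theta$. Take a 1-isolated family. Discard the cubes with zero mass or with energy at most $k_1$; their value is at most $k_1^\gamma$. Each remaining cube $Q$ has $h\le\ell(Q)\le j_sh<\rho_0$, so it contains exactly one $C_z$.

The exponent $k$ of $Q$ exceeds $k_1$. Let $i\le L$ be the largest index with $k_i\le k$, so that $k\le4k_i$. Let $y$ be the prefix of order $i$ of $z$. By (7) and (25), the remaining cubes that correspond to words extending $y$ have total energy at most $4k_i$.

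Among those words, $(y,0,\dots,0)$ has mass $q^{i-1}p(y)$, and each other word has mass at most $p(y)/m$. Since $e(Q')^\gamma\le e(Q')$ for the remaining cubes, the value of the cubes under $y$ is at most

$$
q^{i-1}p(y)(4k_i)^\gamma+4k_ip(y)/m\le Ck_0^\gamma p(y).
$$

Among the prefixes obtained in this way, keep those that extend no other. They determine disjoint sets of words and account for all the remaining cubes. Summing over them proves the claim. Since $w\le k_0$, Theorem 2 gives

$$
\mathcal R_n^*(\mu_\theta,s)\le Ck_0^\gamma n^{-\gamma}\quad\text{for every }\theta. \tag{26}
$$

#### 6.4.4. Bound on the risk when $\theta$ is unknown

For $z\ne0$, let $i(z)$ be the least $i$ with $z_i\ne0$. The words with $i(z)=i$ have total mass $(1-q)q^{i-1}$. Let $Q_z$ be the largest dyadic cube containing $C_z$ with $e(Q_z)\le k_{i(z)}$. Then $e(Q_z)\asymp k_{i(z)}$ and $\ell(Q_z)\le j_sh\le\rho_0/4$. In particular, $Q_z$ and $C_z$ have the same lowest corner. Define

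$$
f_\theta=1+a\sum_{z\ne0}\ell(Q_z)^s\psi_{Q_z}.
$$

The summands have disjoint supports. By Lemma 3, $f_\theta\in\Lambda^s(M,\mu_\theta)$ for small $a$.

Fix $z\ne0$, put $i=i(z)$, and write $z=(y,0,\dots,0)$ with $y$ of order $i$. Condition on all $\theta_{y'}$ except those for which $y'$ properly extends $y$. This fixes $C_z$ and the positions of all words that do not extend $y$. Write $f_\theta=f_0+g$, where $g$ collects the terms of the words extending $y$. Then $f_0$ is fixed. By (25), for $x\in C_z$ the ball $B(x,\rho_i)$ contains the support of $g$, and $f_0=1$ on this ball.

Let $\mathbf P$ be the conditional mixture law of the sample, and let $g'$ be a conditionally independent copy of $g$. The standard second moment identity for mixtures (see [11]) gives

$$
E_{f_0}(d\mathbf P/dP_{f_0})^2=E(1+\langle g,g'\rangle)^n\le E\exp(n\langle g,g'\rangle). \tag{27}
$$

A term of $g$ on a cube $Q$ can overlap a term of $g'$ on a cube $Q'$ only if the two cubes have the same lowest corner. If $\ell(Q')\ge8\ell(Q)$, then $\psi_{Q'}=1$ on the support of $\psi_Q$, and the two terms are orthogonal. Otherwise, $n$ times their inner product is at most $Ca^2e(Q)$. Hence

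$$
n\langle g,g'\rangle\le Ca^2\Big(k_i+\sum_{z'}k_{i(z')}I_{z'}\Big).
$$

Here $z'$ ranges over the words other than $z$ that extend $y$. The indicator $I_{z'}$ equals 1 when $x_{z'}$ is one of the at most $W$ positions occupied in $g'$. Choose $a$ so small that $Ca^2\le(\log2)\min(\beta,1/4)$.

Fix $g'$ and reveal the remaining $\theta_{y'}$ one at a time, shorter prefixes first. The position $x_{z'}$ becomes known when the variable attached to its prefix of order $i(z')$ is revealed. Different words $z'$ correspond to different variables. Given the earlier variables, the probability that $I_{z'}=1$ is at most

$$
W\rho_0/\rho_{i(z')}\le W2^{-k_{i(z')}/2}.
$$

By successive conditioning and (24), the right side of (27) is at most

$$
2^{\beta k_i}\big(1+W2^{-k_0/4}\big)^W\le2^{1+\beta k_i}.
$$

Since $K_0w\le k_i\le j_s$, Lemma 4 applies with $k=k_i$. For $x\in C_z$ we have $f_\theta(x)-1=a\ell(Q_z)^s$. The conditional average of $E_{f_\theta}(\tilde f(x)-f_\theta(x))^2$ is therefore at least

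$$
a^2\ell(Q_z)^{2s}/8\ge ck_i^\gamma h^{2s}.
$$

Average over $x\in C_z$, remove the conditioning, and sum over $z$ with weights $p(z)$. Because $q=2^{-\gamma}$, each generation makes the same contribution:

$$
E_\theta E_{f_\theta}\int(\tilde f-f_\theta)^2\,d\mu_\theta\ge ch^{2s}\sum_{i=1}^L(1-q)q^{i-1}k_i^\gamma\ge cLk_0^\gamma n^{-\gamma}.
$$

Hence $\mathcal R_n(\tilde f;\mu_\theta,s)\ge cLk_0^\gamma n^{-\gamma}$ for some $\theta$. Comparison with (26) proves part (ii). ∎

### 6.5. Proof of Theorem 4

#### 6.5.1. Measures of given entropy

Suppose a 1-admissible family has $m\ge1$ members of level $j$, with common energy $e$. The tree they span has at most $\min(2^{id},m)$ members at level $i$. Therefore

$$
me\le\sum_{i=0}^j\min(2^{id},m)\le m\{3+\log_2(2^{jd}/m)\}.
$$

Their total volume is thus at most $2^{3-e}$. Put $F=\sum_Qe(Q)I_Q$, where $I_Q$ is the indicator of $Q$. Energies at different levels differ by a factor of at least 2, so $\int2^{F/2}\,dx\le C$.

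The entropy inequality $\int\varphi\,d\mu\le\mathrm{KL}(\mu)+\log\int\exp(\varphi)\,dx$ now gives $\int F\,d\mu\le C(1+\mathrm{KL}(\mu))$. By Jensen's inequality, the value $\int F^\gamma\,d\mu$ is at most $C(1+\mathrm{KL}(\mu))^\gamma$. The upper bound follows from Theorem 1.

For the lower bound, put $k=\lfloor\min(K/d,j_s)\rfloor$. Then $k\asymp K$, and $k\ge K_0w$ if the constant in the hypothesis is large. In each cube of depth $k$, choose one subcube that is as large as possible subject to having energy at most $k$. Let $\mu$ be uniform on the union of the chosen cubes. Its density is at most $2^{kd}$, so $\mathrm{KL}(\mu)\le K$. The family is $5^d$-isolated with exponent $k$, and its value is of order $k^\gamma$. Lemma 5(ii) gives the result.

#### 6.5.2. Regular measures

Put $m(\ell)=\max\{1,(\rho/\ell)^\alpha\}$. By regularity, at most $Cm(\ell)$ dyadic cubes of side $\ell$ have positive mass, and each has mass at most $C/m(\ell)$. Let $\ell_*\ge h$ be the largest dyadic side for which

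$$
(\ell_*/h)^{2s+d}\le1+j_s/m(\ell_*).
$$

Write $e_*$ for the left side and $m_*=m(\ell_*)$. By maximality, $e_*\asymp1+j_s/m_*$. Solving for $\ell_*$ shows that $\ell_*^{2s}=h^{2s}e_*^\gamma$ has the order of the last expression in (9).

In a 1-admissible family, the cubes with side less than $\ell_*$ have value at most $e_*^\gamma$. Any other cube $Q$ is a union of cubes of side $\ell_*$, so

$$
e(Q)^\gamma\mu(Q)\le Ce(Q)^\gamma(\ell(Q)/\ell_*)^d/m_*=Ce(Q)e_*^{\gamma-1}/m_*.
$$

Those of positive mass span a tree with at most $C(m_*+j_s)$ members, which bounds their total energy. Thus $\Omega_n(\mu,s)\le Ce_*^\gamma$, and Theorem 1 gives the upper bound.

If $m_*\ge j_s$, then $e_*\le2$ and Lemma 5(i) gives the lower bound. Otherwise the cubes of side $\ell_*$ and positive mass have total energy at most $Cm_*e_*\le Cj_s$. They form a $C$-isolated family with exponent $j_s$ and value $e_*^\gamma$. Lemma 5(ii) completes the proof. ∎
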